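# A Short Proof That Sequential Water Filling Is Optimal for PHEV Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mou, Xing, Lin, and Fu showed that plug-in hybrid electric vehicles (PHEVs) optimally flatten the load of a transformer by water filling once each, in order of exit time. Their theorem assumes a common starting time, a constant power limit for each vehicle, feasible energy needs, and exact water levels. This paper gives a short, self-contained proof under the same assumptions. Each water-filling step applies one nondecreasing function to the load at all times before the vehicle exits. Passing a vehicle's water level through the functions of the later vehicles gives a level that is valid for the final load, and optimality follows by expanding a square. The proof needs no sorting of the load, no separate treatment of equal exit times, and no result from optimization theory. Under the same assumptions, the argument also covers every convex cost of the total load that is the same at each time.**

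***Index Terms*—Demand-side management, monotone map, plug-in hybrid electric vehicle (PHEV), smart grid, water filling.**

## I. Introduction

Vehicles that charge behind the same transformer can overload it unless their charging is moved to hours of low demand. Finding the flattest total load is a convex problem, in which each vehicle has an energy need, a power limit, and an exit time. It can be solved by an iterative decentralized protocol [2] or by a dedicated offline algorithm [3].

Mou *et al.* [1] found that one pass is enough when all vehicles start together. The vehicles are taken in order of exit time, and each fills the valleys of the load left by its predecessors. The optimality of this schedule is the main theorem of [1]. Its proof first treats equal exit times. It sorts the load, examines three cases for two vehicles, extends them to $n$ vehicles, and passes from local to global optimality. A second argument then handles unequal exit times by repeatedly modifying an optimal solution.

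Related results have appeared since. Reference [4] is the closest. It proves the theorem for convex costs but without power limits, by induction on the exit times and the Karush–Kuhn–Tucker (KKT) conditions. At each step, an old multiplier either keeps its value or takes that of the newly added vehicles. With power limits, neither choice need be correct (see Section IV). Reference [5] uses majorization to study an integer version with unit charging rates and a common charging window.

One-pass results are also known for proximal maps. Reference [6] proves one for tree-structured norms. Reference [7] gives a general condition under which a later step preserves the optimality condition of an earlier one, and [8, App. D] uses order preservation for this purpose in the case of total variation. The present proof follows the same principle. The fact that water filling preserves the ordering of a load curve is already used in [1].

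Our contribution is a simpler proof of the theorem of [1], with unequal exit times and power limits included. We write each water-filling step as a scalar nondecreasing function, and we apply the functions of the later vehicles *to the water level itself*. This gives every multiplier by one formula, which replaces the case analysis and the reduction in [1] and the inductive KKT argument in [4]. No cited result is used in the proofs.

Section II states the problem and the algorithm. Section III contains the proof and its consequences. Section IV works through two examples, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Problem Formulation

Time is indexed by $k=0,\ldots,N-1$, and $q(k)\in\mathbb R$ is the aggregate non-PHEV load. For $i=1,\ldots,n$, PHEV $i$ has an integer exit time $K_i$, a power limit $r_i\ge 0$ (written $p_{i,\max}$ in [1]), and an energy need $b_i$. The vehicles are numbered so that

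$$0\le K_1\le K_2\le\cdots\le K_n\le N. \tag{1}$$

A schedule $p$ is *feasible* if, for every $i$,

$$0\le p_i(k)\le r_i\ \ (k<K_i),\qquad p_i(k)=0\ \ (k\ge K_i),\qquad \sum_k p_i(k)=b_i. \tag{2}$$

We assume $0\le b_i\le K_ir_i$ for all $i$, which is exactly the condition for a feasible schedule to exist. A household without an active PHEV has $r_i=b_i=0$.

The total load of $p$ is $L(k)=q(k)+\sum_i p_i(k)$. Problem (7) of [1] is to minimize

$$f(p)=\sum_k\big(L(k)-\eta\big)^2 \tag{3}$$

over the feasible schedules. In [1], $\eta$ is the mean total load. Here it may be any real constant.

### B. Water Filling

The following is Algorithm 2 of [1] with tolerance $\epsilon=0$, that is, with each water level found exactly.

---

**Algorithm 1** Sequential Water Filling

Set $L_0=q$. For $i=1,\ldots,n$:

1. Set $p_i^\star(k)=0$ for $k\ge K_i$, and
$$p_i^\star(k)=\min\big\{r_i,\ \max\{0,\ \alpha_i-L_{i-1}(k)\}\big\},\qquad k<K_i, \tag{4}$$
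where the water level $\alpha_i\in\mathbb R$ is chosen so that $\sum_k p_i^\star(k)=b_i$.
2. Set $L_i=L_{i-1}+p_i^\star$.

---

A suitable $\alpha_i$ exists because the sum of (4) over $k<K_i$ is continuous in $\alpha_i$, equals $0$ for small $\alpha_i$, and equals $K_ir_i$ for large $\alpha_i$. If several levels are suitable, any one may be taken. The output $p^\star$ is feasible by construction, and its total load is $L_n$.

## III. Main Results

We first prove the main theorem of [1]. We then apply the same argument to other costs and to the balanced algorithm of [1].

### A. Optimality of Sequential Water Filling

*Theorem 1 (cf. [1, Th. 1]):* In the setting of Section II, the output $p^\star$ of Algorithm 1 is optimal. More precisely, every feasible schedule $p$, with total load $L$, satisfies

$$f(p)\ \ge\ f(p^\star)+\sum_k\big(L(k)-L_n(k)\big)^2. \tag{5}$$

The proof rests on one lemma, which says that each vehicle still has a water level after all the others have been added.

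*Lemma 1:* For each $i$ there is a number $\beta_i$ such that, for all $k<K_i$,

$$p_i^\star(k)>0\ \Rightarrow\ L_n(k)\le\beta_i,\qquad\quad p_i^\star(k)<r_i\ \Rightarrow\ L_n(k)\ge\beta_i. \tag{6}$$

*Proof:* By (4), for all $k<K_i$,

$$p_i^\star(k)>0\ \Rightarrow\ L_i(k)\le\alpha_i,\qquad\quad p_i^\star(k)<r_i\ \Rightarrow\ L_i(k)\ge\alpha_i. \tag{7}$$

Also by (4), $L_j(k)=g_j(L_{j-1}(k))$ whenever $k<K_j$, where

$$g_j(x)=\min\big\{x+r_j,\ \max\{x,\alpha_j\}\big\}$$

is nondecreasing. Let $G_i=g_n\circ\cdots\circ g_{i+1}$, with $G_n$ the identity. By (1), $k<K_i$ implies $k<K_j$ for all $j>i$, so

$$L_n(k)=G_i\big(L_i(k)\big),\qquad k<K_i. \tag{8}$$

Applying the nondecreasing function $G_i$ to the load inequalities in (7) gives (6) with $\beta_i=G_i(\alpha_i)$. ■

*Proof of Theorem 1:* For all $i$ and $k$,

$$\big(L_n(k)-\beta_i\big)\big(p_i(k)-p_i^\star(k)\big)\ge0. \tag{9}$$

Indeed, if the second factor is negative, then $k<K_i$ and $p_i^\star(k)>0$. If it is positive, then $k<K_i$ and $p_i^\star(k)<r_i$. In both cases (6) gives the required sign of the first factor.

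Sum (9) over $k$. Since $p_i$ and $p_i^\star$ have the same sum, the constant $\beta_i$ may then be replaced by $\eta$. Summing over $i$ gives

$$\sum_k\big(L_n(k)-\eta\big)\big(L(k)-L_n(k)\big)\ge0.$$

Now write $L-\eta=(L_n-\eta)+(L-L_n)$ in (3) and expand the square. The cross term is nonnegative by the last inequality, and (5) follows. ■

This completes the proof of the main theorem. By (5), all optimal schedules have the same total load $L_n$.

*Remark 1:* The last step is the usual first-order test for a convex problem [9, Sec. 4.2.3], written out for a quadratic. Without power limits, $g_j(x)=\max\{x,\alpha_j\}$, and hence $\beta_i=\max_{j\ge i}\alpha_j$. This is a closed form of the multiplier update in [4].

*Remark 2:* The ordering (1) is used only to obtain (8). Suppose instead that vehicle $i$ charges in an arbitrary set of times $W_i$, with $0\le b_i\le|W_i|r_i$. Suppose also that, for $i<j$, either $W_i\subseteq W_j$ or $W_i\cap W_j=\emptyset$. The proof is unchanged if we replace "$k<K_i$" by "$k\in W_i$" and omit from $G_i$ each $g_j$ with $W_i\cap W_j=\emptyset$. The extension to nested windows is mentioned in [4] for the case without power limits.

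### B. Other Convex Costs

*Corollary 1:* In the setting of Section II, $p^\star$ minimizes $\sum_k\varphi(L(k))$ over the feasible schedules for every convex $\varphi:\mathbb R\to\mathbb R$. It also minimizes the peak load $\max_k L(k)$.

*Proof:* Let $s$ be the right derivative of $\varphi$. It is nondecreasing, so (9) gives

$$\big(s(L_n(k))-s(\beta_i)\big)\big(p_i(k)-p_i^\star(k)\big)\ge0.$$

Summing over $k$ removes the constant $s(\beta_i)$. Summing over $i$ and using convexity, we obtain

$$\sum_k\big(\varphi(L(k))-\varphi(L_n(k))\big)\ \ge\ \sum_k s(L_n(k))\big(L(k)-L_n(k)\big)\ \ge\ 0.$$

For the peak load, let $M=\max_kL(k)$ and take $\varphi(x)=\max\{0,x-M\}$. Then $\sum_k\varphi(L_n(k))\le\sum_k\varphi(L(k))=0$, so $L_n(k)\le M$ for all $k$. ■

### C. Balanced Water Filling

Algorithm 3 of [1] shares the charging power more evenly among the vehicles. When there is no overloading, so that the needs $b_i$ are not reduced, it works as follows.

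It first computes $p^\star$ and divides time into the blocks $I_j=\{k:K_{j-1}\le k<K_j\}$, where $K_0=0$. On each nonempty block $I_j$, vehicle $i$ is assigned the need $\sum_{k\in I_j}p_i^\star(k)$. Sequential water filling is then run on that block in every circular order of the vehicles, and the resulting schedules are averaged.

*Corollary 2 (cf. [1, Th. 2]):* In the setting of Section II, with exact water levels and no overloading, the averaged schedule is optimal.

*Proof:* On $I_j$, the vehicles $i<j$ have left and may be ignored. The others are present throughout the block, so Theorem 1 applies to the problem on $I_j$ in any order.

The restriction of $p^\star$ to $I_j$ is optimal for this problem, since substituting a better solution on $I_j$ would decrease $f(p^\star)$. By (5), every order therefore produces the total load $L_n$ on $I_j$. The constraints are linear, so averaging preserves both feasibility and this total load. Joining the blocks gives a schedule that satisfies (2) and has total load $L_n$. ■

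## IV. Numerical Examples

Both examples can be checked by hand.

### A. Illustration of Lemma 1

Let $N=4$, $(K_1,r_1,b_1)=(3,2,3)$, and $(K_2,r_2,b_2)=(4,2,7)$, with $q$ as in Table I. Algorithm 1 gives $\alpha_1=4$ and $\alpha_2=7$.

TABLE I. Loads and Charging Powers

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $q$ | 0 | 3 | 6 | 1 |
| $p_1^\star$ | 2 | 1 | 0 | 0 |
| $L_1$ | 2 | 4 | 6 | 1 |
| $p_2^\star$ | 2 | 2 | 1 | 2 |
| $L_2$ | 4 | 6 | 7 | 3 |

The final level of PHEV 1 is $\beta_1=g_2(4)=6$. Before it exits, this vehicle charges at full power where $L_2<6$, at partial power where $L_2=6$, and not at all where $L_2>6$. Since $0<p_1^\star(1)<r_1$, no other value of $\beta_1$ satisfies (6). In particular, $\beta_1$ is neither $\alpha_1$ nor $\alpha_2$.

### B. Role of the Order

Let $N=2$, $q=(0,0)$, $\eta=2$, $K_1=1$, $K_2=2$, and $r_i=b_i=2$ for both vehicles. Algorithm 1 gives the total load $(2,2)$, with $f=0$. If PHEV 2 goes first, it chooses $(1,1)$, and the total load becomes $(3,1)$, with $f=2$. Thus the ordering in Theorem 1 cannot be dropped.

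## V. Conclusion

We have given a short proof that exact water filling in order of exit time is optimal for vehicles with a common starting time and constant power limits. On the charging window of any vehicle, all later vehicles together act on the load as one nondecreasing function. This function carries the vehicle's water level to a level for the final load, and these levels certify optimality directly.
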